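\documentclass[10pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\ratt}{r_{\mathrm{att}}}
\newcommand{\Lloc}{L_{\mathrm{loc}}}
\newcommand{\rpg}{\rho_{\mathrm{PG}}}

\title{Certified Basin Expansion in Multi-Agent Policy Gradients\\ via Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small opponent-aware correction to multi-agent policy gradient moves a second-order stationary Nash equilibrium only slightly. Shcherbinin, Redina, Kalpin and Kochetov show that the corrected field also satisfies a drift inequality on an enlarged ball. We give a short, self-contained proof of their theorem. The drift condition bounds a continuous function on a compact set, so a slightly weaker bound holds near that set. This one observation supplies both the shifted equilibrium and the larger ball, without the implicit function theorem or a Lipschitz Jacobian. Their explicit radius follows in one more line. The conclusion is also stronger: if the fields are $C^1$ around the closed original ball, the new ball contains it. The original comparison of explicit radii relies on a convention that appears only in its proof. We keep that convention and show, in a two-player game, that it cannot be dropped. We also include a pathwise proof of the companion result on annealing.
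\end{abstract}

\section{Introduction}

\citet{shcherbinin2026} studied how the Meta-MAPG correction $M$ changes the policy-gradient field $v$ near a second-order stationary Nash equilibrium. Their main theorem, Proposition~2 of their paper, makes three assertions about $v+\lambda M$ for small $\lambda$. Its zero moves by $O(\lambda)$, a drift inequality holds around the new zero, and, under an alignment condition, the certified ball grows. The proof linearises $v$, obtains a curve of zeros from the implicit function theorem, and differentiates that curve. It then bounds the symmetrised Jacobian along the curve, extends the bound to a ball by Lipschitz continuity, and compares two radii. We know of no other proof.

We work with the drift inequality itself. We regard its left side, suitably normalised, as a function of the shaping strength, the centre of the ball, and the distance and direction from that centre. This function is continuous, even at distance zero. By compactness we may therefore turn on the correction, move the centre and increase the radius in a single step. At distance zero, the resulting inequality forces the minimum of $\|v+\lambda M\|$ to be zero. At positive distances, it is the required drift bound.

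Proposition~\ref{prop:basin} recovers all three assertions with their original constants, and adds an inclusion of balls. Its proof uses the fundamental theorem of calculus and two facts about continuous functions on compact sets: they are uniformly continuous, and they attain their minima. Proposition~\ref{prop:cooldown} treats annealing. Proposition~\ref{prop:example} shows that the third assertion must be read as in its original proof, since it is false if the baseline radius is arbitrary.

\section{Related Work}

\paragraph{Policy gradients and opponent shaping.}
The drift condition and the local convergence theory come from \citet{giannou2022}. Meta-MAPG is due to \citet{kim2021} and builds on LOLA \citep{foerster2018}. The closest work is \citet{shcherbinin2026}, whose results we reprove. The last step of Appendix~\ref{app:basin}, which recovers their explicit radius, is their estimate in our notation. The constant $3/4$ is theirs too.

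\paragraph{Perturbation of equilibria.}
Our ingredients are classical. Writing a difference quotient as an averaged Jacobian is Hadamard's lemma. Finding a zero by minimising a norm is a device used in the proof of the inverse function theorem in \citet[Theorem~2-11]{spivak1965}. The decrease of $\|F\|$ in the direction $F$, when $DF$ is negative definite, underlies Krasovskii's stability criterion; see \citet{bullo2021}. \citet{davydov2021} bound the displacement of an equilibrium when a contracting field is perturbed. Here the field need not be contracting throughout the ball, because the drift condition compares each point only with the centre.

\paragraph{Pathwise stochastic approximation.}
Our annealing argument applies the standard method of first controlling the weighted noise series and then reasoning deterministically \citep{kushner1978,kulkarni1996}. We claim no novelty for that method.

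\section{Problem Setup}

\subsection{Policy Gradients and Shaping}

Consider a finite discounted stochastic game with twice-differentiable policies and joint parameter $\phi=(\phi_i)_{i=1}^N\in\mathbb{R}^d$. Let $V_i(\phi)$ be the expected return of agent $i$. The policy-gradient (PG) field and the shaped field are
\[
v(\phi):=\bigl(\nabla_{\phi_i}V_i(\phi)\bigr)_{i=1}^N,
\qquad
F_\lambda:=v+\lambda M \quad (\lambda\ge0).
\]
In the application, $M$ is the finite-unroll Meta-MAPG correction or its peer-learning part. We allow any vector field with the stated regularity. Vectors carry the Euclidean norm and matrices the operator norm. We write $B_r(z)$ for an open ball and $\overline B_r(z)$ for its closure.

\subsection{Equilibria and Certified Regions}

At a Nash equilibrium $\phi^*$, each $\phi_i^*$ is an unconstrained maximiser of $V_i(\cdot,\phi^*_{-i})$. Hence $v(\phi^*)=0$.

\begin{definition}[SOS equilibrium and certified region]
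\label{def:sos}
A Nash equilibrium $\phi^*$ is second-order stationary (SOS), with constants $\mu,\ratt>0$, if
\begin{equation}
\label{eq:sos}
\langle v(\phi),\phi-\phi^*\rangle\le-\mu\|\phi-\phi^*\|^2
\qquad\text{for all }\phi\in B_{\ratt}(\phi^*).
\end{equation}
We call $B_{\ratt}(\phi^*)$ its certified attraction region.
\end{definition}

\section{Certified Basin Expansion}

\subsection{Alignment and Drift}

Let $-\mu_M$ be the largest eigenvalue of the symmetric part of $DM(\phi^*)$, and put
\[
m_\lambda:=\mu+\lambda\mu_M .
\]
The correction is \emph{aligned} if $\mu_M>0$. We seek a zero $\phi^*_\lambda$ of $F_\lambda$ and a ball around it on which
\begin{equation}
\label{eq:drift}
\langle F_\lambda(\phi),\phi-\phi^*_\lambda\rangle
\le-\tfrac12 m_\lambda\|\phi-\phi^*_\lambda\|^2 .
\end{equation}

\subsection{Local Geometry of the Shaped Field}

\begin{proposition}[Basin geometry]
\label{prop:basin}
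Let $\phi^*$ be an SOS Nash equilibrium, and let $v$ and $M$ be $C^1$ near $\phi^*$. Fix any $r\in(0,\ratt]$ such that both fields are $C^1$ on a neighbourhood of $\overline B_r(\phi^*)$. There are $\delta,\lambda_0,C>0$ such that, for $0\le\lambda<\lambda_0$, we have $m_\lambda>0$ and the following hold.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Shift.} $F_\lambda$ has exactly one zero $\phi^*_\lambda$ in $B_{r+\delta}(\phi^*)$, and $\|\phi^*_\lambda-\phi^*\|\le C\lambda$.
\item \textbf{Drift.} Let $L_\lambda>0$ and $\rho_\lambda:=m_\lambda/(2L_\lambda)$. If $DF_\lambda$ is $L_\lambda$-Lipschitz on $B_{\rho_\lambda}(\phi^*_\lambda)$, then \eqref{eq:drift} holds on that ball.
\item \textbf{Expansion.} In the setting of (ii), let $\Lloc\ge L_\lambda$ and $\rpg:=\mu/(2\Lloc)$. If $\mu_M>0$ and $\lambda>0$, then $\rho_\lambda>\rpg$, and $B_{\rho_\lambda}(\phi^*_\lambda)$ contains a nonempty open set outside $B_{\rpg}(\phi^*)$.
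\item \textbf{Inclusion.} Without any Lipschitz or alignment assumption, \eqref{eq:drift} holds on the ball
\[
B_{r+2\delta}(\phi^*_\lambda)\supseteq B_{r+\delta}(\phi^*).
\]
\end{enumerate}
\end{proposition}

Appendix~\ref{app:basin} contains the proof.

Parts (i)--(iii) are Proposition~2 of \citet{shcherbinin2026}, in the form established in their Appendix~B. That appendix takes $\lambda$ small throughout. Its Step~4 takes the PG radius to be $\mu/(2\Lloc)$, where $\Lloc$ is a Lipschitz constant shared by the two Jacobians. Their statement calls this radius $\ratt$. We call it $\rpg$ because Definition~\ref{def:sos} permits other radii, for which $\rho_\lambda>\ratt$ can fail (Section~\ref{sec:examples}).

Part (iv) is additional, and it covers those other radii. If the fields are $C^1$ around the closed certified region, we may take $r=\ratt$. The shaped field then satisfies \eqref{eq:drift} on a strictly larger ball that retains every point of the original region. A comparison of radii alone would not give this, since the centre moves.

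\section{Cooldown and Pathwise Convergence}

To return from $\phi^*_\lambda$ to $\phi^*$, the correction is annealed. As in Proposition~3 of \citet{shcherbinin2026}, assume that the iterates satisfy
\begin{equation}
\label{eq:update}
\phi_{n+1}=\phi_n+\alpha_n\bigl(v(\phi_n)+\lambda_nM_n(\phi_n)+\xi_{n+1}+b_n\bigr).
\end{equation}
Here $M_n$ is the correction used at step $n$. The noise $(\xi_n)$ is adapted to a filtration $(\mathcal F_n)$, with $\mathbb E[\xi_{n+1}\mid\mathcal F_n]=0$ and $\mathbb E[\|\xi_{n+1}\|^2\mid\mathcal F_n]\le\sigma^2$. The bias obeys $\|b_n\|\le\beta_n$. The sequences $\alpha_n>0$ and $\beta_n$ are deterministic, and $\lambda_n\ge0$.

\begin{proposition}[Convergence under annealing]
\label{prop:cooldown}
Let $\phi^*$ be an SOS Nash equilibrium, and let the $M_n$ be uniformly bounded on $B_{\ratt}(\phi^*)$. Suppose that
\[
\sum_n\alpha_n=\infty,
\qquad
\sum_n\alpha_n(\alpha_n+\lambda_n+\beta_n)<\infty .
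\]
Then $\phi_n\to\phi^*$ almost surely on the event that the iterates lie in $B_{\ratt}(\phi^*)$ from some time onward.
\end{proposition}

Appendix~\ref{app:cooldown} contains the proof, which does not use the Robbins--Siegmund lemma. The original result is the case in which the iterates stay in the region after a handoff time. Compare also \citet[Theorem~2]{giannou2022}, which gives convergence of PG on a confinement event.

\section{Examples and Scope}
\label{sec:examples}

This section explains the form of Proposition~\ref{prop:basin}. Its proof uses none of these examples.

\subsection{The baseline radius cannot be arbitrary}

For one exact inner gradient step of size $\alpha$, the Meta-MAPG correction is the meta-gradient minus the ordinary gradient:
\begin{equation}
\label{eq:meta}
M(\phi)=\Bigl(\nabla_{\phi_i}\bigl[V_i(\phi+\alpha v(\phi))\bigr]\Bigr)_{i=1}^N-v(\phi).
\end{equation}

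\begin{proposition}[An aligned correction with $\rho_\lambda<\ratt$]
\label{prop:example}
There is a finite two-player game with smooth policies and an SOS Nash equilibrium with $\ratt=1/2$ that has the following property. For each sufficiently small $\alpha>0$, the correction \eqref{eq:meta} is aligned. Yet for all sufficiently small $\lambda$, and every $L_\lambda$ allowed in Proposition~\ref{prop:basin}(ii),
\[
B_{\rho_\lambda}(\phi^*_\lambda)\subseteq B_{1/4}(\phi^*).
\]
\end{proposition}

Appendix~\ref{app:example} contains the construction.

\subsection{The constant must be shared and the shaping small}

Take the scalar fields $v(x)=-x+x^2$ and $M(x)=1-x+3x^2$, with $\phi^*=0$, $\mu=1/2$ and $\mu_M=1$. The best Lipschitz constant of $F'_\lambda$ is $2+6\lambda$. If each field is assigned its own best constant, the radius is
\[
\rho_\lambda=\frac{1+2\lambda}{8(1+3\lambda)},
\]
which decreases with $\lambda$. Moreover, $F_1(x)=1-2x+4x^2$ has no real zero. So the hypotheses on the fields do not allow either restriction to be removed.

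\subsection{A larger ball need not raise the entry probability}

After their proposition, \citet{shcherbinin2026} infer that shaping strictly raises the probability of lying in the target region at time $T$, provided the initial distribution gives more mass to the enlarged ball. This inference is not part of the proposition, and it needs further assumptions.

In the game of Appendix~\ref{app:example}, on $B_{3/4}(0)$, we have $\langle v(\phi),\phi\rangle\le-\frac14\|\phi\|^2$ and $\|v(\phi)\|\le(\sqrt5+\frac34)\|\phi\|\le3\|\phi\|$. An exact PG step of size $1/36$ therefore multiplies $\|\phi\|^2$ by at most $143/144$. Initialise uniformly on $B_{3/4}(0)$. This distribution gives more mass to any concentric enlargement of the certified ball. However, for large $T$, PG already lies in the certified ball with probability one.

\section{Conclusion and Limitations}

The basin theorem follows from the fact that a strict inequality on a compact set persists nearby. Applied to the normalised drift, this fact handles the correction, the displacement and the increase in radius together.

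The argument also shows the limits of the theorem. The extra room in part (iv) comes from lowering the drift constant from $\mu$ to about $\mu/2$, and it is present even when $\lambda=0$. Alignment enters only through the inequality $m_\lambda>\mu$ in part (iii). Both parts concern certificates, and neither shows that the true basin of attraction grows. Finally, compactness gives no numerical value for $\delta$ unless moduli of continuity for the Jacobians are supplied.

\begin{thebibliography}{10}

\bibitem[Bullo et~al.(2021)]{bullo2021}
F.~Bullo, P.~Cisneros-Velarde, A.~Davydov, and S.~Jafarpour.
From contraction theory to fixed point algorithms on Riemannian and non-Euclidean spaces.
arXiv:2110.03623, 2021.

\bibitem[Davydov et~al.(2021)]{davydov2021}
A.~Davydov, S.~Jafarpour, and F.~Bullo.
Non-Euclidean contraction theory for robust nonlinear stability.
arXiv:2103.12263, 2021.

\bibitem[Foerster et~al.(2018)]{foerster2018}
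J.~Foerster, R.~Y. Chen, M.~Al-Shedivat, S.~Whiteson, P.~Abbeel, and I.~Mordatch.
Learning with opponent-learning awareness.
In \emph{AAMAS}, 2018.

\bibitem[Giannou et~al.(2022)]{giannou2022}
A.~Giannou, K.~Lotidis, P.~Mertikopoulos, and E.~V. Vlatakis-Gkaragkounis.
On the convergence of policy gradient methods to Nash equilibria in general stochastic games.
In \emph{NeurIPS}, 2022. arXiv:2210.08857.

\bibitem[Kim et~al.(2021)]{kim2021}
D.-K. Kim et~al.
A policy gradient algorithm for learning to learn in multiagent reinforcement learning.
In \emph{ICML}, 2021.

\bibitem[Kulkarni and Horn(1996)]{kulkarni1996}
S.~R. Kulkarni and C.~S. Horn.
An alternative proof for convergence of stochastic approximation algorithms.
\emph{IEEE Transactions on Automatic Control}, 41(3):419--424, 1996.

\bibitem[Kushner and Clark(1978)]{kushner1978}
H.~J. Kushner and D.~S. Clark.
\emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}.
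Springer, 1978.

\bibitem[Shcherbinin et~al.(2026)]{shcherbinin2026}
Y.~Shcherbinin, A.~Redina, M.~Kalpin, and V.~Kochetov.
Equilibrium selection in multi-agent policy gradients via opponent-aware basin entry.
arXiv:2605.18078, 2026.

\bibitem[Spivak(1965)]{spivak1965}
M.~Spivak.
\emph{Calculus on Manifolds}.
W.~A. Benjamin, 1965.

\bibitem[Williams(1991)]{williams1991}
D.~Williams.
\emph{Probability with Martingales}.
Cambridge University Press, 1991.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:basin}: Basin Geometry}
\label{app:basin}

Translate so that $\phi^*=0$. For $t\ge0$ and a unit vector $u$, define
\[
Q_\lambda(z,t,u):=\int_0^1\langle DF_\lambda(z+stu)\,u,u\rangle\,ds .
\]
By the fundamental theorem of calculus,
\begin{equation}
\label{eq:ftc}
\langle F_\lambda(z+tu)-F_\lambda(z),\,tu\rangle=t^2\,Q_\lambda(z,t,u).
\end{equation}

\subsection*{Step 1: The drift bound persists}

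The function $Q_\lambda(z,t,u)+\frac34m_\lambda$ is defined and jointly continuous near the compact set
\[
\{\lambda=0,\ z=0,\ 0\le t\le r,\ \|u\|=1\}.
\]
On this set it is at most $-\mu/4$. For $0<t<r$ this follows from \eqref{eq:sos}, \eqref{eq:ftc} and $v(0)=0$, and the endpoints follow by continuity. Uniform continuity on a compact neighbourhood now gives $\delta\in(0,r)$ such that
\begin{equation}
\label{eq:key}
Q_\lambda(z,t,u)\le-\tfrac34m_\lambda<0
\qquad\text{for }0\le\lambda\le\delta,\ \ \|z\|\le\delta,\ \ 0\le t\le r+2\delta,\ \ \|u\|=1 .
\end{equation}

\subsection*{Step 2: Choice of the centre}

Let $b>0$ bound $\|M\|$ on $\overline B_\delta(0)$, and let $0\le\lambda<\lambda_0:=\min\{\delta,\mu\delta/(2b)\}$. Choose $z$ to minimise $\|F_\lambda\|$ on $\overline B_\delta(0)$. By \eqref{eq:sos} and Cauchy--Schwarz, and then by minimality,
\[
\mu\|z\|\le\|v(z)\|\le\|F_\lambda(z)\|+\lambda b\le\|F_\lambda(0)\|+\lambda b\le2\lambda b<\mu\delta .
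\]
So the minimum is interior. If $F_\lambda(z)\ne0$, the derivative of $\|F_\lambda\|$ at $z$ in the direction $u=F_\lambda(z)/\|F_\lambda(z)\|$ is $\langle DF_\lambda(z)u,u\rangle=Q_\lambda(z,0,u)<0$, which contradicts minimality. Hence $F_\lambda(z)=0$.

Set $\phi^*_\lambda:=z$. Then \eqref{eq:ftc} and \eqref{eq:key} give \eqref{eq:drift} on $B_{r+2\delta}(z)\supseteq B_{r+\delta}(0)$. In particular, that ball contains no other zero. This proves (iv), and (i) with $C=2b/\mu$.

\subsection*{Step 3: The explicit radius}

Under the hypothesis of (ii), for $0\le t<\rho_\lambda$,
\[
Q_\lambda(z,t,u)\le Q_\lambda(z,0,u)+\int_0^1L_\lambda st\,ds
\le-\tfrac34m_\lambda+\tfrac12L_\lambda\rho_\lambda=-\tfrac12m_\lambda .
\]
With \eqref{eq:ftc}, this is (ii). If $\lambda\mu_M>0$, then $\rho_\lambda\ge m_\lambda/(2\Lloc)>\rpg$. Comparing diameters shows that the open set $B_{\rho_\lambda}(z)\setminus\overline B_{\rpg}(0)$ is nonempty, which gives (iii).
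\hfill$\square$

\section{Proof of Proposition~\ref{prop:cooldown}: Convergence Under Annealing}
\label{app:cooldown}

Again take $\phi^*=0$. We use one result from probability: a real martingale bounded in $L^2$ converges almost surely \citep[Section~12.1]{williams1991}.

\subsection*{Step 1: Absorbing the perturbations}

The partial sums of $\sum_n\alpha_n\xi_{n+1}$ form a martingale with second moments at most $\sigma^2\sum_n\alpha_n^2$. They therefore converge almost surely, coordinate by coordinate. Fix an outcome for which they converge and the iterates eventually stay in $B_{\ratt}(0)$.

Put $w_n:=\lambda_nM_n(\phi_n)+\xi_{n+1}+b_n$. The series $\sum_n\alpha_nw_n$ converges, because its correction and bias parts converge absolutely. Define
\[
y_n:=\phi_n+\sum_{k\ge n}\alpha_kw_k .
\]
Then $y_n-\phi_n\to0$, and \eqref{eq:update} becomes $y_{n+1}=y_n+\alpha_nv(\phi_n)$.

\subsection*{Step 2: A deterministic recursion}

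The sequence $\phi_n$ is bounded, and so is $v(\phi_n)$, since $v$ is continuous on $\mathbb R^d$. Thus \eqref{eq:sos} gives $\langle v(\phi_n),y_n\rangle\le-\mu\|y_n\|^2+o(1)$. As $\alpha_n\to0$,
\[
\|y_{n+1}\|^2\le(1-2\mu\alpha_n)\|y_n\|^2+o(\alpha_n).
\]
Fix $\varepsilon>0$. For all large $n$, we have $2\mu\alpha_n<1$ and the error term is at most $2\mu\alpha_n\varepsilon$, so
\[
\|y_{n+1}\|^2-\varepsilon\le(1-2\mu\alpha_n)\bigl(\|y_n\|^2-\varepsilon\bigr).
\]
The product of these factors tends to zero because $\sum_n\alpha_n=\infty$. Hence $\limsup_n\|y_n\|^2\le\varepsilon$. Since $\varepsilon$ was arbitrary, $y_n\to0$ and $\phi_n\to0$.
\hfill$\square$

\section{Proof of Proposition~\ref{prop:example}: The Two-Player Game}
\label{app:example}

\subsection*{Step 1: The game and its equilibrium}

Using a cutoff, choose smooth functions $f\colon\mathbb R\to(-1,0]$ and $g\colon\mathbb R\to(-1,1)$ with
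\[
f(t)=-\tfrac12t^2+\tfrac13t^3,\qquad g(t)=\tfrac12t\qquad(|t|\le1).
\]
There is one state, and the discount factor is zero. Agent $i$ plays two independent signs $a_i,c_i\in\{-1,1\}$, with means $f(\phi_i)$ and $g(\phi_i)$. The rewards are $R_1=a_1+8c_1c_2$ and $R_2=a_2-8c_1c_2$. To obtain rewards in $[-1,1]$, divide them by $9$ and multiply the step sizes by $9$. This divides $v$, $M$, $\mu$, $\mu_M$ and $L_\lambda$ by $9$ and changes no radius, so we compute without it.

Write $\phi=(x,y)$. On $[-1,1]^2$,
\[
V_1=f(x)+2xy,\qquad V_2=f(y)-2xy,\qquad v=(-x+x^2+2y,\ -y+y^2-2x).
\]
The origin is Nash, since $V_1(x,0)=f(x)\le0=f(0)$ and $V_2(0,y)=f(y)\le0$ for all real $x,y$. For $\|\phi\|\le1$,
\[
\langle v(\phi),\phi\rangle=-\|\phi\|^2+x^3+y^3\le-(1-\|\phi\|)\|\phi\|^2 .
\]
So the origin is SOS with $\mu=\ratt=1/2$.

\subsection*{Step 2: Alignment}

The correction \eqref{eq:meta} is smooth in $(\alpha,\phi)$. Its $i$th component equals $\alpha\,\partial_i\langle\nabla V_i,v\rangle+O(\alpha^2)$, in the $C^1$ norm near the origin. Up to terms of degree at least three,
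\[
\langle\nabla V_1,v\rangle=-3x^2-6xy+4y^2,
\qquad
\langle\nabla V_2,v\rangle=4x^2+6xy-3y^2 .
\]
Therefore
\[
DM(0)=\alpha\begin{pmatrix}-6&-6\\ 6&-6\end{pmatrix}+O(\alpha^2),
\qquad
\mu_M=6\alpha+O(\alpha^2).
\]
Thus $\mu_M>0$ for small $\alpha>0$. Fix such an $\alpha$.

\subsection*{Step 3: The radius}

Both full gradients $\nabla V_i$ vanish at the origin, so $M(0)=0$ and $\phi^*_\lambda=0$. Any Lipschitz constant of $DF_\lambda$ on a ball around the origin satisfies
\[
L_\lambda\ge\bigl|\partial_x^2(F_\lambda)_1(0)\bigr|=2+O(\lambda).
\]
Hence $\rho_\lambda\le\frac18+O(\lambda)$, which is less than $\frac14$ for small $\lambda$.
\hfill$\square$

\end{document}
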